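# The Price of State-free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-free algorithm competes with a policy set $\Pi$ without being told which states $\Pi$ reaches. We ask what this information is worth. Suppose that $\Pi$ reaches $N$ states, and that no policy in $\Pi$ leaves some $S$ of them with probability more than $J>0$. For stochastic losses and at least polylogarithmic horizon $H$, we show that the minimax regret is, up to logarithms and the trivial cap $HT$,
$$H\sqrt{SAT}+H\min\{\tau,\sqrt{NA\tau}\},\qquad \tau=\min\{T,\;S^2A+JT\}.$$
Thus a state-free learner can be worse by a factor $\sqrt S$ than a learner who is told the $S$ states, even when $JT\ll1$. One algorithm attains the rate without knowing $S$, $N$ or $J$.

## 1 Introduction

Tabular reinforcement learning (RL) algorithms usually take the state space as an input. Chen, Pacchiano and Zhang (2024) introduced *state-free RL*, where this input is withheld and the regret should depend only on the states that a given policy set $\Pi$ can reach. Their bounds involve the reachable set $\mathcal S^\Pi$ and the $\epsilon$-reachable set $\mathcal S^{\Pi,\epsilon}$. Their black-box reduction multiplies the regret of a base algorithm by $\sqrt{|\mathcal S^{\Pi,\epsilon}|}$ and adds $\epsilon H|\mathcal S^\Pi|T$. They attribute the factor to restarts, and remove it for one base algorithm.

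This leaves a question that does not depend on any reduction: **is a learner who is told $\mathcal S^{\Pi,\epsilon}$ better off than every learner who is not?** We show that the answer is no for $\epsilon=0$, up to logarithms, and yes for inverse-polynomial $\epsilon$. The advantage can be a factor $\sqrt{|\mathcal S^{\Pi,\epsilon}|}$ even when $\epsilon H|\mathcal S^\Pi|T\le1$. In other words, states that $\Pi$ would almost certainly never visit in $T$ episodes can make learning polynomially harder. We then determine the whole minimax rate.

The lower bound allows the learner to play outside $\Pi$ and uses a known, fixed loss function. It therefore also covers learners confined to $\Pi$, and adversarial losses. The matching algorithm is for stochastic losses and does play outside $\Pi$.

After related works and the formulation, Section 4 explains the difficulty. Section 5 gives the lower bound and Section 6 gives the algorithm.

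## 2 Related Works

**State-free algorithms:** The closest work is Chen, Pacchiano and Zhang (2024). For adversarial losses, their best bound is $\tilde O(H|\mathcal S^{\Pi,\epsilon}|\sqrt{AT}+\epsilon H|\mathcal S^\Pi|T)$, with $\epsilon$ as an input and lower-order terms up to $|\mathcal S^\Pi||\mathcal S^{\Pi,\epsilon}|^5A^2$. For stochastic losses they adapt `UCBVI`, which optimizes over all actions and so need not stay among the states reached by a restricted $\Pi$. They prove no information-theoretic lower bound, and we know of no earlier polynomial separation between informed and state-free episodic learners. Fruit et al. (2018) study unreachable states in average-reward problems, which have no resets.

**Known state spaces:** With $S$ states in total, the minimax regret is $\tilde\Theta(H\sqrt{SAT})$. This holds without burn-in for stochastic losses (Domingues et al., 2021; Zhang et al., 2023), and in the leading term for adversarial losses (Li and Tsuchiya, 2026; Zhang, 2026). Quadratic dependence on $S$ is known when many reward functions must be optimized (Jin et al., 2020; Chen and Zhang, 2026), whereas we have a single one. Jia et al. (2023) study arbitrary policy sets through a complexity measure of $\Pi$ that is worst-case over MDPs.

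**Techniques:** Codes of large dual distance are a standard source of hardness in property testing (Ben-Sasson et al., 2005). Our $1/n$ bonus and approximate optimism follow Lee and Oh (2025). Our union bound over update histories extends the profile argument of Zhang et al. (2023) by sample compression (Littlestone and Warmuth, 1986). Adding a random element of a violated constraint is the idea of Pitt's (1985) covering algorithm.

## 3 Problem Formulation

**Markov Decision Process:** The state space is countable and is split into $H$ layers, followed by a terminal state. The initial state is $s_1$, and there are $A\ge2$ actions. Playing $a$ in $s$ produces a loss in $[0,1]$ and a state of the next layer. These are drawn from an unknown law depending on $(s,a)$, independently of the past. The terminal state is never counted, and entering it never counts as leaving a set.

**Regret:** The learner knows $A,H,T$ and an arbitrary set $\Pi$ of Markov policies. In episode $t$ it plays any, possibly history-dependent, policy $\pi_t$ and observes the trajectory and its losses. With $\ell(\pi)$ the expected total loss of $\pi$,
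$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\ell(\pi_t)-T\inf_{\pi\in\Pi}\ell(\pi).$$

**Reachability:** Let $q^\pi(s)$ be the probability that $\pi$ visits $s$. Put $\mathcal S^{\Pi,\epsilon}=\{s:\sup_{\pi\in\Pi}q^\pi(s)>\epsilon\}$ and $\mathcal S^\Pi=\mathcal S^{\Pi,0}$. For a set $G$ of states, let
$$\mathrm{esc}(G)=\sup_{\pi\in\Pi}\mathbb P^\pi(s_h\notin G\text{ for some }h\le H).$$

**Definition 3.1.** An instance has *type* $(S,N,J)$ if $|\mathcal S^\Pi|\le N$ and some $G$ satisfies $|G|\le S$ and $\mathrm{esc}(G)\le J$. Here $1\le S\le N\le\infty$, $S$ is finite, and $J\in[0,1]$.

A union bound gives $\mathrm{esc}(\mathcal S^{\Pi,\epsilon})\le\epsilon|\mathcal S^\Pi|$, so types refine the parameters of Chen, Pacchiano and Zhang. Define
$$\psi(u)=\min\{u,\sqrt{NAu}\},\qquad \mathcal R=\min\Big\{T,\ \sqrt{SAT}+\psi\big(\min\{T,S^2A+JT\}\big)\Big\}.$$
The function $\psi$ is increasing and subadditive, and $\psi(au)\le a\psi(u)$ for $a\ge1$. The letters $c,C$ denote positive absolute constants.

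## 4 Technical challenges

We begin with the informed learner.

**Proposition 4.1.** *A learner who is given $G$, with $|G|\le S$, can achieve regret $\tilde O(H\sqrt{(S+H)AT})+HT\,\mathrm{esc}(G)$.*

*Proof.* Simulate the MDP in which leaving $G$ leads to a chain of states with loss $1$. It has at most $S+H$ states. The simulation does not decrease the learner's loss, and it increases the loss of any $\pi\in\Pi$ by at most $H\,\mathrm{esc}(G)$. Apply Theorem 6.1 to it with type $(S+H,S+H,0)$. ∎

A state-free learner might try to recover $G$ by computing reachability in its empirical model. However, a rich policy set can overfit that model. Some policy may continue on exactly the successors seen so far, and so appear to reach a state that it almost never reaches. Section 5 shows that ruling this out can take about $S$ samples at each of about $SA$ state-action pairs.

The learner could instead keep every state that appears reachable, at a cost of $H\sqrt{NAT}$. Neither approach is optimal in general. Section 6 keeps the doubtful states but discounts their value.

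## 5 Lower bound for State-free RL

**Theorem 5.1.** *Let $J\in(0,1]$ and $\Lambda=\log(SAT/J)$. Suppose $H\ge C\Lambda^2$ and $N\ge S\ge8H$. Every learner has $\mathrm{Reg}(T)\ge cH\mathcal R/\Lambda^3$ on some instance of type $(S,N,J)$. This holds even if it knows $S,N,J$, the ambient state space and the loss function.*

**Corollary 5.2.** *Let $H\ge C\log^2(SA)$, $S\ge8H$ and $T=S^2A$. There are $\epsilon>0$, a policy set $\Pi$, and a family of MDPs with $|\mathcal S^{\Pi,\epsilon}|\le S$ and $\epsilon H|\mathcal S^\Pi|T\le1$, on which:*

- *a learner who is told $\mathcal S^{\Pi,\epsilon}$ achieves regret $\tilde O(H\sqrt{SAT})$;*
- *every learner who is not has worst-case regret $\tilde\Omega(HS\sqrt{AT})$.*

Hence no method can turn known-state guarantees into state-free ones, for all $\Pi$ and $T$, at a factor polynomially smaller than $\sqrt S$.

**Proof Highlight:** We need two lemmas, proved in Appendix A. The first supplies the terms that come from ordinary bandit problems.

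**Lemma 5.3.** *Under the assumptions of Theorem 5.1, the worst-case regret is at least $cH\min\{T,\sqrt{SAT}\}$ and at least $cH\psi(JT)$.*

**Lemma 5.4.** *For $n\ge20$ and $d=\lfloor n/10\rfloor$, there are a linear code $\mathcal C\subseteq\mathbb F_2^n$ and a word $z$ with two properties. Any $d$ coordinates of a uniform codeword are independent uniform bits. The Hamming distance from $z$ to $\mathcal C$ exceeds $d$.*

By subadditivity of $\psi$, it remains to prove the lower bound $cH\psi(\min\{T,S^2A\})/\Lambda^3$.

**The construction:** There are a good chain and a bad chain, each with one state per layer. A trajectory that enters a chain stays in it. The loss is $1$ on the last $H'=\lfloor H/2\rfloor$ states of the bad chain and $0$ elsewhere.

A *selector* with $n$ leaves is a deterministic tree of branching at most $A$ whose leaves lie in one layer. It needs at most $3n$ states and $\log_2n+2$ layers. Its *arms* are its $nA$ leaf-action pairs. Set
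$$g=\lceil10\log(2/J)\rceil,\quad n=\lfloor S/(50g)\rfloor,\quad M=nA,\quad \nu=\min\{M,\lfloor N/(6n)\rfloor\}.$$
For large $C$ we have $n\ge80g$, and the following three stages fit in the first $H/2$ layers. Every selector in them has $n$ leaves.

1. *Gates.* There are $g$ gates in series. Gate $j$ is a selector followed by a layer with states $[n]\times\{0,1\}$. Its arm $x$ has a hidden word $\theta_{j,x}\in\mathbb F_2^n$ and leads to $(i,\theta_{j,x}(i))$ with $i$ uniform. There, action 1 passes the gate and all other actions lead to the bad chain.
2. *Doors.* Next comes a selector whose arm $x$ leads to room $\sigma(x)$. Here $\sigma:[M]\to[\nu]$ is a fixed map with fibers of size at most $2M/\nu$.
3. *Rooms.* Each room is a selector. Each room arm leads to the good chain with probability $1/2$ and otherwise to the bad chain. For one *special* arm the probability is $1/2+\gamma$.

The policies of $\Pi$ are indexed by $(x,c_1,\dots,c_g,y)\in[M]\times\mathcal C^g\times[M]$. Such a policy pulls arm $x$ in every gate and at the doors, and arm $y$ in the room. At state $(i,v)$ of gate $j$, it plays action 1 exactly when $v=c_j(i)$.

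Draw $(x^\star,y^\star)$ uniformly from $[M]^2$. The special arm is arm $y^\star$ of room $\sigma(x^\star)$. Draw the words independently, with $\theta_{j,x}$ uniform on $\mathcal C$ if $x=x^\star$ and uniform on $z+\mathcal C$ otherwise.

**Bounding the reachability:** Let $G$ contain all states except the rooms other than $\sigma(x^\star)$. Then $|G|\le5ng+6n+2H\le S/2$, and there are at most $S/2+3n\nu\le N$ states in total. A policy with $x=x^\star$ never leaves $G$. By Lemma 5.4, a policy with $x\ne x^\star$ passes each gate with probability at most $0.9$. Thus $\mathrm{esc}(G)\le0.9^g\le J$.

**Bounding the regret:** The policy $(x^\star,\theta_{1,x^\star},\dots,\theta_{g,x^\star},y^\star)$ belongs to $\Pi$ and always pulls the special arm. So the regret is at least $H'\gamma$ times the expected number of episodes in which the learner does not pull that arm. Put
$$B=\nu M,\qquad T_0=\min\{T,\lfloor nM/(80g)\rfloor\},\qquad\gamma=\tfrac18\min\{1,\sqrt{B/T_0}\}.$$
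Let $E_{x,y}$ be the event that, in the first $T_0$ episodes, arm $x$ of each gate is pulled at most $d$ times and arm $y$ of room $\sigma(x)$ is pulled at most $T_0/2$ times. We compare three laws of these episodes:

- $\mathbb P_{x,y}$ is the law above, given $(x^\star,y^\star)=(x,y)$.
- $\mathbb P'_{x,y}$ has the same special arm, but all words are uniform on $z+\mathcal C$.
- $\mathbb P_0$ has all words uniform on $z+\mathcal C$ and no special arm.

The first $d$ outputs of a gate arm reveal at most $d$ coordinates of its word. Their law is therefore the same for $\mathcal C$ and for $z+\mathcal C$. Deciding $E_{x,y}$ needs no later output of arm $x$, so $\mathbb P_{x,y}(E_{x,y})=\mathbb P'_{x,y}(E_{x,y})$.

Let $T_{x,y}$ count the pulls of arm $y$ of room $\sigma(x)$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P'_{x,y})\le4\gamma^2\,\mathbb E_0T_{x,y}$. On every history, the average of $T_{x,y}$ over $(x,y)$ is at most $2T_0/B$. Also, at most $gT_0/(d+1)$ values of $x$ are pulled more than $d$ times in some gate. The inequalities of Markov, Pinsker and Jensen give
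$$\frac1{M^2}\sum_{x,y}\mathbb P_{x,y}(E_{x,y})\ge1-\frac{gT_0}{(d+1)M}-\frac4B-2\gamma\sqrt{\frac{T_0}B}\ge1-\frac18-\frac1{10}-\frac14>\frac12.$$
Some instance thus has regret at least $H'\gamma T_0/4\ge cH\min\{T_0,\sqrt{BT_0}\}$. Since $B\ge\min\{M^2,NA/12\}$ and $M^2\ge T_0$, this is at least $cH\psi(T_0)$. Finally $T_0\ge c\min\{T,S^2A\}/\Lambda^3$, which proves Theorem 5.1.

For Corollary 5.2, take this family with $N=S^2$ and $J=\epsilon=1/(HNT)$. Then $\mathcal S^{\Pi,\epsilon}\subseteq G$ and $\psi(T)=S\sqrt{AT}$. The informed bound is Proposition 4.1 applied to $\mathcal S^{\Pi,\epsilon}$. ∎

## 6 Optimal regret bound for State-free RL

Our algorithm, Core–Fringe RL (`CF-RL`), maintains a *core* $K_0$ of trusted states and a *fringe* $K_1$, which is used after a trajectory leaves the core. The two sets may overlap. The algorithm runs in phases, each with capacities $k\le m$ for the two sets and parameters
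$$L=10\log(2T),\quad\rho=\sqrt{kAT}+kA\min\{k,\sqrt m\},\quad\lambda_0=\frac{kA}\rho,\quad\lambda_1=\beta=\min\Big\{1,\frac{mA}\rho\Big\}.$$
These satisfy
$$\lambda_0\le\min\{1,\rho/T\},\qquad\beta k^2A\le\rho.\tag{1}$$
The second inequality is immediate if $k\le\sqrt m$. Otherwise it follows from $\rho^2\ge k^2A^2m$.

A *slot* is a triple $x=(j,s,a)$ with *tier* $j\in\{0,1\}$. It is active once $s\in K_j$. Each slot records its own outcomes $(R,Y)$, where $R=(1-\text{loss})/H$ is the reward and $Y$ is the next state. Let $n(x)$ be the largest power of two not exceeding the number of records, or $0$ if there are none. Let $\hat{\mathbb E}_x$ average over the first $n(x)$ records, and let $\mathbb E_x$ be the true expectation. Put
$$b(x)=\min\Big\{1,\frac{2L}{\lambda_jn(x)}\Big\},\qquad b(x)=1\text{ if }n(x)=0.$$

The *model* is the following process, started at $s_1$ in tier 0.

- At slot $x$, with probability $b(x)$ it *jumps*: it receives $4$ and ends. Otherwise it draws one of the first $n(x)$ records uniformly, receives $R$ and moves to $Y$.
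- If it is in tier 0 and $Y\notin K_0$, it *leaves* at $Y$. It then ends with probability $\beta$, and otherwise continues from $Y$ in tier 1.
- If it is in tier 1 at a nonterminal state outside $K_1$, it is *stuck* there and ends.

Write $\hat{\mathbb P}^\pi$ for its law under $\pi$. Its optimal values lie in $[0,5]$ and satisfy, for $s\in K_j$,
$$Q(x)=4b(x)+(1-b(x))\,\hat{\mathbb E}_x[R+U_j(Y)],\qquad U_j(s)=\max_aQ(j,s,a).\tag{2}$$
Outside these sets, $U_1=0$ off $K_1$ and $U_0=(1-\beta)U_1$ off $K_0$.

> **Algorithm 1** (`CF-RL`). **Input:** $\Pi,A,H,T$.
>
> Start with $k=m=1$. Each phase starts with $K_0=\{s_1\}$, $K_1=\emptyset$ and no records. Until $T$ episodes have been played, perform the first step that applies.
>
> 1. If $|K_0|>k$, double $k$, set $m\leftarrow\max\{m,k\}$ and start a new phase. If $|K_1|>m$, double $m$ and start a new phase.
> 2. If some $\pi\in\Pi$ has $\beta\,\hat{\mathbb P}^\pi(\text{leave})>\hat{\mathbb P}^\pi(\text{jump})+\rho/T$, draw the state of leaving from $\hat{\mathbb P}^\pi(\cdot\mid\text{leave})$ and add it to $K_0$.
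> 3. If some $\pi\in\Pi$ gets stuck at a state with positive probability, add that state to $K_1$.
> 4. Play one episode greedily with respect to $Q$, and record the outcomes in the slots used. Use tier 0 before the first state outside $K_0$, and tier 1 from that state on. Once tier 1 meets a state outside $K_1$, finish the episode arbitrarily and record nothing more.

The algorithm consults $\Pi$ only on states that it has seen. We make no claim about the computational cost of steps 2 and 3.

**Theorem 6.1.** *On every instance, and simultaneously for every type $(S,N,J)$ of that instance, `CF-RL` has $\mathrm{Reg}(T)\le\tilde O(H\mathcal R)$. The hidden factor is polylogarithmic in $T$ alone.*

Three special cases show the range of the bound.

| Case | Regret, up to logarithms |
|---|---|
| $G=\mathcal S^\Pi$ | $H\sqrt{NAT}$, with no burn-in |
| $N=\infty$ | $H(\sqrt{SAT}+S^2A+JT)$ |
| $JT\le1$ and $T\ge S^2A$ | $H(\sqrt{SAT}+SA\min\{S,\sqrt N\})$ |

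The first row shows that being told $\mathcal S^\Pi$ is worth at most logarithmic factors. Since $\min\{T,S^2A\}\le S\sqrt{AT}$, the second shows that the factor in Corollary 5.2 is the largest possible.

**Proof Highlight:** Assume $T\ge A$, since otherwise $\mathcal R=T$. We first record some bounds that always hold.

A path with positive probability in the model almost surely has positive true probability under the same policy. Hence $K_0,K_1\subseteq\mathcal S^\Pi$, and so $k\le m\le2N$. Step 2 requires $\rho<\beta T$, so by (1) the capacity $k$ doubles only when $k^2A<T$. Therefore $k^2A\le4T$ and $\rho\le6T$. If $\beta=1$ the fringe stays empty, and if $\beta<1$ then $mA<\rho$. It follows that there are $O(L)$ phases, each using at most $10T$ slots.

Fix $\pi^\star\in\Pi$ and let $V^\star,Q^\star\in[0,1]$ be its true value functions for the rewards $R$. Let $v_t$ be the true value of the policy played in episode $t$. The regret of a phase against $\pi^\star$ is $H$ times the expectation of
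$$\underbrace{\sum_t\big(V^\star(s_1)-U_{0,t}(s_1)\big)}_{①}+\underbrace{\sum_t\big(U_{0,t}(s_1)-v_t\big)}_{②}.$$
The next three lemmas concern one phase and are conditional on the history before it. They are proved in Appendix B.

**Bounding ①:** When step 2 does not apply, the payments for jumping compensate every policy in $\Pi$ for what it loses by leaving the core.

**Lemma 6.2.** *With probability at least $1-T^{-2}$, every episode of the phase has $U_0(s_1)\ge V^\star(s_1)-3\rho/T$.*

**Bounding ②:** Overfitting is controlled by the description length of the model, and the fringe has a much longer description than the core. We split the value into a core part and a remainder. The discount $1-\beta$ then pays for the errors in the remainder.

**Lemma 6.3.** *The expectation of ② is $O(L^3\rho)$.*

**Bounding the capacities:** Let $G$ witness the type, and put $S'=4S+8L$. Once the parameters are large enough, each state drawn in step 2 lies in $G$ with probability at least one half.

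**Lemma 6.4.** *If $k\ge S'$ and $\rho\ge4\beta JT$, the phase ends by doubling $k$ with probability at most $T^{-2}$.*

By Lemmas 6.2 and 6.3, $\mathrm{Reg}(T)\le O(HL^3)\,\mathbb E\sum_{\text{phases}}\rho$. The exceptional events of Lemma 6.4 contribute $O(L^2/T)$ to this expectation, so suppose none occurs. Since $m\le2N$,
$$\rho\le\sqrt{kAT}+2\psi(k^2A).$$
If $k=1$, this is at most $3\sqrt{AT}$. Otherwise let $k'=k/2,m',\rho',\beta'$ be the parameters of the last phase that doubled $k$. We have $k'^2A<T$, and one of two cases holds.

- If $k'<S'$, then $\rho\le C\sqrt{S'AT}+C\psi(\min\{T,S'^2A\})$.
- If $\rho'<4\beta'JT$, then (1) gives $k'^2A<4JT$. The definition of $\beta'$ gives $\sqrt{k'AT}\le\rho'\le\min\{4JT,\sqrt{4m'AJT}\}\le4\psi(JT)$. Hence $\rho\le C\psi(JT)$.

Summing over the $O(L)$ phases and using $\mathrm{Reg}(T)\le HT$ proves Theorem 6.1. ∎

## 7 Conclusion

We determined the minimax regret of state-free RL against arbitrary policy sets for stochastic losses, up to logarithms. Not knowing the reachable states is essentially free. Not knowing which of them are negligible costs up to $HS^2A$, which can multiply the regret by $\sqrt S$. The lower bound carries over to adversarial losses, and we leave open whether the same rate is attainable there.

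## A Omitted proofs of Section 5

### A.1 Proof of Lemma 5.3

We use the argument of Auer et al. (2002). From $s_1$, every action enters a selector with probability $p$ and the bad chain otherwise. The selector has $u$ leaves and $B=uA\ge2$ arms, which behave as room arms. The special arm is uniform, and $\gamma=\frac18\min\{1,\sqrt{B/(pT)}\}$.

Condition on the set of episodes that enter the selector, and let $Z$ be its size. Compare with the law that has no special arm. By Pinsker's and Jensen's inequalities, the expected number of pulls of the special arm is at most $Z/B+Z\gamma\sqrt{2Z/B}$. Moreover,
$$\mathbb EZ^{3/2}\le\sqrt{\mathbb EZ\,\mathbb EZ^2}\le pT\sqrt{1+pT}.$$
The average regret is therefore at least
$$H'\gamma pT\Big(\tfrac12-\gamma\sqrt{2(1+pT)/B}\Big)\ge H'\gamma pT/4\ge cH\min\{pT,\sqrt{BpT}\}.$$
For the first claim, take $p=1$, $u=\lfloor S/6\rfloor$ and $G$ the whole space. For the second, take $p=J$, $u=\min\{T,\lfloor N/6\rfloor\}$, and let $G$ consist of $s_1$ and the chains. With $\Pi$ the set of all policies, both families have type $(S,N,J)$. ∎

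### A.2 Proof of Lemma 5.4

A Hamming ball of radius $d$ has volume $V\le2^{0.47n}$. Take a uniform binary $r\times n$ matrix with $r=\lceil\log_2V\rceil$. Its kernel contains a nonzero vector of weight at most $d$ with probability at most $(V-1)2^{-r}<1$. So some such matrix has every $d$ columns linearly independent, and its row space $\mathcal C$ has the first property. The balls of radius $d$ around $\mathcal C$ cover at most $2V^2<2^n$ words. Any uncovered word serves as $z$. ∎

## B Omitted proofs of Section 6

At the start of the phase, draw a table of $T$ independent outcomes for every slot, active or not. The $i$-th recorded visit to a slot uses its $i$-th entry. This does not change the law of the interaction. While $n(x)=n$, slot $x$ is visited at most $\max\{n,1\}$ times.

### B.1 Proof of Lemma 6.2

Let $\phi_j(v)=(1-\lambda_j)v+\lambda_jv^2/2$. On $[0,1]$ this function is convex, $0\le\phi_j'\le1$, and $v-\lambda_j\le\phi_j(v)\le v$.

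For a slot $x=(j,s,a)$, put $X=R+V^\star(Y)\in[0,1]$ and $\mu=\mathbb E_xX=Q^\star(s,a)$. The variable $y=-\frac{\lambda_j}2\phi_j'(\mu)(X-\mu)$ has mean zero and $|y|\le\frac12$. Expanding $\phi_j$ around $\mu$ gives
$$\exp\Big(-\tfrac{\lambda_j}2\big(\phi_j(X)-\phi_j(\mu)\big)\Big)\le e^{y-y^2}\le1+y.$$
For each fixed sample size $n$, Markov's inequality thus gives, with probability at least $1-e^{-L}$,
$$\hat{\mathbb E}_x\phi_j(X)\ge\phi_j(Q^\star(s,a))-\frac{2L}{\lambda_jn}.\tag{3}$$
A slot's entries are unused when it becomes active. A union bound over the slots in order of activation, and over $n$, makes (3) hold throughout with probability at least $1-10T^2e^{-L}\ge1-T^{-2}$.

Fix an episode, so that steps 2 and 3 do not apply. Change the payoffs of the model so that a jump pays $2$ and leaving pays an extra $2\beta$. Let $W_j(s)$ be the resulting value of $\pi^\star$. We show by backward induction that $W_j(s)\ge\phi_j(V^\star(s))$ at every $s\in K_j$ that $\pi^\star$ reaches in tier $j$ of the model.

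The policy $\pi^\star$ never gets stuck. If it leaves at $Y$, its continuation value is at least
$$2\beta+(1-\beta)(V^\star(Y)-\beta)\ge V^\star(Y)\ge\phi_0(V^\star(Y)).$$
So from a slot of tier $j$, the continuation value is always at least $\phi_j(V^\star(Y))$. Since $R+\phi_j(V^\star(Y))\ge\phi_j(X)$, a slot with $b<1$ has value at least
$$2b+(1-b)\hat{\mathbb E}_x\phi_j(X)\ge b+\hat{\mathbb E}_x\phi_j(X)\ge\phi_j(Q^\star(s,a)),$$
by (3). A slot with $b=1$ has value $2$. Jensen's inequality over $a\sim\pi^\star(s)$ completes the induction.

Restoring the original payoffs, and using (1) and the failure of the condition in step 2,
$$U_0(s_1)\ge W_0(s_1)+2\hat{\mathbb P}^{\pi^\star}(\text{jump})-2\beta\hat{\mathbb P}^{\pi^\star}(\text{leave})\ge V^\star(s_1)-\lambda_0-\frac{2\rho}T\ge V^\star(s_1)-\frac{3\rho}T.\qquad∎$$

### B.2 Proof of Lemma 6.3

Let $\bar U,\bar Q$ solve the tier-0 recursion (2) with $\bar U=0$ off $K_0$. They depend only on the core. By monotonicity, $D=U_0-\bar U$ takes values in $[0,5]$. On tier-0 slots,
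$$Q(x)-\bar Q(x)=(1-b(x))\,\hat{\mathbb E}_xD(Y).$$
Put $\eta_j=\lambda_j/40$. For a function $u$ of the outcome with values in $[0,5]$, define
$$\mathrm{dev}_j(x,u)=\big[\hat{\mathbb E}_xu-\mathbb E_xu-\eta_j\mathrm{Var}_x(u)\big]_+,$$
with value $0$ if $n(x)=0$. We use three such deviations:
$$\delta_0=\mathrm{dev}_0(x,R+\bar U(Y)),\qquad\delta_1=\mathrm{dev}_1(x,R+U_1(Y)),\qquad\delta_2=\mathrm{dev}_1(x,D(Y)).$$
Here $\delta_0,\delta_2$ apply to tier-0 slots and $\delta_1$ to tier-1 slots. Each is set to zero on the other tier.

**Lemma B.1.** *The sum of $\delta_0+\delta_1+\delta_2$ over all recorded visits of the phase has expectation $O(L^3\rho)$.*

This is proved in Appendix C. Define
$$f_0(v)=v-2\eta_0v^2,\qquad f_1(v)=v-2\eta_1v^2,\qquad f_2(v)=v+2\eta_1v(10-v).$$
On $[0,5]$ we have $0\le f_0',f_1'\le1\le f_2'\le2$. Each such $f$ has leading coefficient $-2\eta_j$ for the corresponding $j$, and so
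$$f(\hat{\mathbb E}_xu)\le f(\mathbb E_xu)+2\big[\hat{\mathbb E}_xu-\mathbb E_xu\big]_+,\qquad f(\mathbb E_xu)=\mathbb E_xf(u)+2\eta_j\mathrm{Var}_x(u).$$
The variance appears with the same sign in both relations, so we pass to the convex reflections
$$\begin{aligned}F_0(v)&=(1-20\eta_0)v+2\eta_0v^2,\\ F_1(v)&=(1-20\eta_1)v+2\eta_1v^2,\\ F_2(v)&=v+2\eta_1v^2,\end{aligned}$$
that is, $F_i(v)=f_i(5)-f_i(5-v)$. These vanish at $0$ and also satisfy $0\le F_0',F_1'\le1\le F_2'\le2$ on $[0,5]$. Since $\mathbb E_xF(u)=F(\mathbb E_xu)+2\eta_j\mathrm{Var}_x(u)$, each obeys
$$F(\hat{\mathbb E}_xu)\le F(\mathbb E_xu)+2\eta_j\mathrm{Var}_x(u)+2\,\mathrm{dev}_j(x,u)=\mathbb E_xF(u)+2\,\mathrm{dev}_j(x,u).\tag{4}$$
Consider the nonnegative potentials $\Phi_0=F_0(\bar U)+F_2(D)$ and $\Phi_1=F_1(U_1)$.

*Tier 1.* Let $x$ be the greedy slot at $s\in K_1$. Equations (2) and (4), with $0\le F_1'\le1$, give
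$$\Phi_1(s)\le4b(x)+2\delta_1+\mathbb E_x[R+\Phi_1(Y)].$$

*Tier 0.* Let $x$ be the greedy slot at $s\in K_0$. Then $\bar U(s)\ge\bar Q(x)$ and $\bar U(s)+D(s)=Q(x)$. Using $F_0'\le1\le F_2'$ and then (4),
$$\Phi_0(s)\le F_0(\bar Q(x))+F_2(Q(x)-\bar Q(x))\le4b(x)+2\delta_0+2\delta_2+\mathbb E_x[R+\Phi_0(Y)].$$
Both displays also hold if $n(x)=0$, because then $b(x)=1$ and the action values equal $4$.

*Changing tiers.* On $[0,5]$, $F_2(v)\le(1+\beta/4)v$ and $F_1(v)\ge(1-\beta/2)v$. So for $s\notin K_0$,
$$\Phi_0(s)=F_2((1-\beta)U_1(s))\le(1+\beta/4)(1-\beta)U_1(s)\le\Phi_1(s).$$
For $s\notin K_1$ we have $\Phi_1(s)=0$, and all later rewards are nonnegative.

Finally, $\Phi_0(s_1)\ge U_0(s_1)-100\eta_0\ge U_0(s_1)-3\rho/T$ by (1). Telescoping along the real trajectory of episode $t$ gives
$$U_{0,t}(s_1)-v_t\le\frac{3\rho}T+\mathbb E\Big[\sum_{\text{recorded visits}}(4b+2\delta_0+2\delta_1+2\delta_2)\,\Big|\,\text{past}\Big].$$
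Over the phase, the values of $b$ at one slot of tier $j$ sum to $O(L^2/\lambda_j)$. There are at most $kA=\lambda_0\rho$ slots in tier 0 and at most $\lambda_1\rho$ in tier 1. The terms $b$ thus total $O(L^2\rho)$, and Lemma B.1 bounds the rest. ∎

### B.3 Proof of Lemma 6.4

Merge all nonterminal states outside $G$ into one symbol. For a tier-0 slot $x$ with state in $G$, let $\mathrm{KL}_{x,n}$ be the divergence of the empirical law of its first $n$ merged next states from the true law. There are at most $(n+1)^S$ possible empirical laws, and one with divergence $\kappa$ has probability at most $e^{-n\kappa}$. Since $SA\le kA\le4T$, with probability at least $1-4T^2e^{-L}$ we have
$$n\,\mathrm{KL}_{x,n}\le(S+1)L\le kL$$
for all these slots and all $n\le T$. Fix a table with this property. By (1), $\beta k\le1/\lambda_0$. Hence $\beta\,\mathrm{KL}_{x,n(x)}\le b(x)/2$ whenever $b(x)<1$.

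Let $\pi$ trigger step 2. Stop the model at a jump or at its first state outside $K_0\cap G$. Let $\hat{\mathbb Q}$ be the law of the resulting path of actions and merged states. Let $\mathbb Q$ be the same law with true transitions and unchanged jump probabilities. By the chain rule,
$$\beta\,\mathrm{KL}(\hat{\mathbb Q}\|\mathbb Q)=\beta\,\mathbb E_{\hat{\mathbb Q}}\sum_h(1-b(x_h))\mathrm{KL}_{x_h,n(x_h)}\le\tfrac12\mathbb E_{\hat{\mathbb Q}}\sum_hb(x_h)\le\tfrac12\hat{\mathbb P}^\pi(\text{jump}).$$
Let $E$ be the event that the stopped path reaches the merged symbol. Then $\mathbb Q(E)\le J$, and the Donsker–Varadhan inequality gives
$$\hat{\mathbb Q}(E)\le\mathrm{KL}(\hat{\mathbb Q}\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^{\mathbf 1_E}\le\mathrm{KL}(\hat{\mathbb Q}\|\mathbb Q)+2J.$$
Leaving the core at a state outside $G$ implies $E$. Since $\rho\ge4\beta JT$,
$$\beta\,\hat{\mathbb P}^\pi(\text{leave outside }G)\le\tfrac12\big(\hat{\mathbb P}^\pi(\text{jump})+\rho/T\big)<\tfrac12\beta\,\hat{\mathbb P}^\pi(\text{leave}).$$
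Each draw in step 2 therefore lies in $G$ with conditional probability at least $1/2$. Doubling $k$ requires $k$ draws. They are distinct, so at most $S\le k/4$ of them lie in $G$. This has probability at most $\mathbb P(\mathrm{Bin}(k,\frac12)\le k/4)\le e^{-k/8}\le e^{-L}$. The total failure probability is below $T^{-2}$. ∎

## C Proof of the Auxiliary Lemma

We prove Lemma B.1 for each $\delta\in\{\delta_0,\delta_1,\delta_2\}$ separately.

- For $\delta_0$, consider only tier 0, and put $\eta=\eta_0$ and $q=kA$.
- For $\delta_1$ and $\delta_2$ we may assume $\beta<1$, since otherwise they vanish. Consider both tiers, and put $\eta=\eta_1$ and $q=2mA$.

In each case there are at most $q\le12T$ relevant slots, because $k\le m$. Also $q/\eta\le80\rho$.

**Describing the models.** Number the relevant slots in order of activation. Up to the last episode of the phase, the updates to the relevant tiers form a list with two kinds of entries:

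- slot number $p$ advances $n(x)$ to its next value;
- the next state in the $i$-th table entry of slot number $p$ is added to $K_j$.

States enter the core only through tier-0 records, so the list for $\delta_0$ never refers to tier 1. No entry contains the name of a state. The list has $O(qL)$ entries from an alphabet of size polynomial in $T$.

A *certificate* is such a list together with a choice, for each slot number, of either a prefix of the list or a blank. There are at most $\exp(CqL^2)$ certificates.

**One certificate.** Fix a certificate and a sample size $n\le T$. Read, in order, the at most $q$ table entries to which its additions point. Each location is determined by the values read earlier. Hence, given the values read, the unread entries are independent with their original laws.

If the list is not a legal sequence of updates for these values, put $\Xi=0$. Otherwise the numbered slots are now identified and distinct, and each prefix determines the relevant sets and sample sizes. For each nonblank slot $x$, let $u_x$ be the function appearing in $\delta$, computed from the table and the prefix chosen for $x$. With $\omega_{x,i}$ the table entries, put
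$$\Xi=\sum_{x\text{ nonblank}}\ \sum_{i\le n,\ \omega_{x,i}\text{ unread}}\Big(\eta\big(u_x(\omega_{x,i})-\mathbb E_xu_x\big)-\eta^2\mathrm{Var}_x(u_x)\Big).$$
If $x$ is in layer $h$, then $u_x$ depends only on the values read and on entries in layers after $h$. Conditionally on these, the summands of layer $h$ are independent. Each has exponential moment at most $1$, because $e^y\le1+y+y^2$ for $|y|\le1$. Integrating out layer 1, then layer 2, and so on, gives $\mathbb Ee^\Xi\le1$.

**All certificates.** By Markov's inequality and a union bound, with probability at least $1-Te^{-L}$ we have $\Xi\le C'qL^2$ for all certificates and all $n$.

On this event, fix a power of two $n$ and take the true list. For each slot, choose the prefix at which $\delta$ is largest among its visits with $n(x)=n$. Choose a blank if there is no such visit or the maximum is zero. Restoring the entries that were read adds at most $5\eta q$, so
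$$\eta\sum_xn\max_{\text{visits with }n(x)=n}\delta\le C'qL^2+5\eta q.$$
Each slot has at most $n$ such visits. Summing over the $O(L)$ values of $n$ bounds the total of $\delta$ by $O(qL^3/\eta)=O(L^3\rho)$. On the complementary event the total is at most $5qT\le60T^2$, which contributes $O(1)$ to the expectation. ∎
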